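\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bD}{\bm{D}}
\newcommand{\nm}[1]{\|#1\|}
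\newcommand{\tnm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A provable gap between theory and practice for overparametrized ReLU networks trained with weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) with ReLU activation approximate analytic functions exponentially well. Adcock and Dexter showed that such accuracy can also be learned: for a handcrafted architecture in which only the output layer is trained, the error from $m$ random samples decays like $\exp(-m^{c})$. In this paper we show that their \emph{practical existence theorem} does not extend to fully connected ReLU networks trained with weight decay. Fix any analytic, non-affine function on the cube. Take any architecture with at least two hidden layers, of which the first two have width at least $2\lceil\sqrt m\rceil$. We prove that, with probability at least $1-\varepsilon$ over $m$ noiseless uniform samples, every global minimizer, for every positive regularization parameter, has $L^2$-error at least $\exp(-C\log^2(m/\varepsilon))$. The constant $C$ depends only on the function and the dimension, so the bound is uniform in width and depth. The reason is that the samples admit an exact interpolant of smaller norm than every highly accurate network. We complement this with an algebraic upper bound for wide networks with weak regularization, and with a quadratic polynomial on which the uniform error of wide networks with unpenalized biases is at least of order $m^{-2/d}$ in $d$ dimensions.
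\end{abstract}

\section{Introduction}\label{sec:intro}

Exponential convergence is one of the main attractions of deep neural networks (DNNs) for scientific computing. Since the work of Yarotsky \cite{Yarotsky}, it has been established that a ReLU network can approximate an analytic function of $d$ variables with a number of weights that is polynomial in the number of correct digits \cite{OSZ,LSW}.

Adcock and Dexter \cite{AD} examined whether training from samples delivers this accuracy. In their experiments, fully connected ReLU networks seldom exceeded four digits on very smooth functions, and adding weight decay did not help. On the other hand, they proved a \emph{practical existence theorem}: there are a ReLU architecture and a regularized loss for which every minimizer has an error that is exponentially small in a power of the number of samples. The hidden layers of this architecture are frozen and emulate Legendre polynomials.

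Practical existence theory has since been extended to Banach-valued functions of infinitely many variables. The survey \cite{ABDM} describes these developments, and points out that they do not explain the performance of fully trained models. For fully connected tanh networks, the unregularized loss is known to have uncountably many good minimizers \cite{ADM}, although this does not show that all minimizers are good. One therefore needs a rule that selects among the networks that fit the data, and the standard rule is weight decay. This paper asks whether weight decay can select an exponentially accurate ReLU network.

\subsection{Challenges}

Three kinds of negative result are known for ReLU networks. None of them answers this question.

{\bf (i) Information.} The lower bounds of \cite{GV,BGV} apply to all algorithms. They are worst-case bounds over classes that contain narrow bumps, which the samples fail to detect. For analytic functions there is no such obstruction, since the scheme of \cite{AD} succeeds with the same samples.

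{\bf (ii) Size.} A network of fixed depth approximates a non-affine smooth function only at an algebraic rate in its width \cite{Yarotsky,SS}. These bounds count linear pieces, so they weaken exponentially with the depth and disappear as the width grows.

{\bf (iii) Norm.} For one hidden layer and one variable, the minimum-norm interpolants can be described explicitly \cite{SESS,Hanin}. For one hidden layer, weight decay is also known to need exponentially many samples in $d$ for certain targets \cite{POWSS}. For deep networks, it is known that weight decay makes most weight matrices nearly low rank \cite{TVS,Jacot}, but no comparable description of the minimizers is available.

A further difficulty is that minimizers need not be unique. In the shallow case they can bend freely, within limits, between samples of a convex function \cite{Hanin}. Thus one cannot expect to bound the number of linear pieces of every minimizer in terms of the number of samples.

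\subsection{Contributions}

We consider $m$ independent uniform samples, without noise, of a function on $(-1,1)^d$, and fully connected ReLU networks with at least two hidden layers.

{\bf 1.} We prove a lower bound for every analytic, non-affine target (Theorem \ref{thm:main}). Suppose the first two hidden layers have width at least $2\lceil\sqrt m\rceil$. Then, with probability at least $1-\varepsilon$, every global minimizer of the loss with weight decay has $L^2$-error at least $\exp(-C\log^2(m/\varepsilon))$. The constant does not depend on the widths, the depth or the regularization parameter, and the biases may be penalized or not. To our knowledge, this is the first lower bound for deep networks trained with weight decay that holds for each such target and is independent of the size of the network.

{\bf 2.} We show that the trained networks converge algebraically if the first layer has more than $m$ neurons and the regularization is weak (Proposition \ref{prop:upper}). In this regime the number of correct digits therefore lies between constant multiples of $\log m$ and $\log^2 m$.

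{\bf 3.} We give a quadratic polynomial on which every minimizer has uniform error at least $\frac14(\varepsilon/m)^{2/d}$ with probability at least $1-\varepsilon$, provided that the biases are unpenalized and the first layer has at least $m$ neurons (Proposition \ref{prop:quad}).

\subsection{Conclusions}

A sufficiently large fully connected architecture contains the exponentially accurate network of \cite{AD}, and the data suffice to find it. Yet exact minimization of the loss with weight decay returns neither this network nor any other of comparable accuracy. In this setting the gap between theory and practice is caused by the objective function. It cannot be closed by a better global optimizer, a larger network or a better choice of the regularization parameter.

\subsection{Outlook}

Our results have several limitations. Like the theorem of \cite{AD}, they concern exact global minimizers rather than the iterates of an algorithm. The constant in the main bound is very large, so the theorem describes rates and does not predict the errors seen in experiments. We do not treat other activations, other penalties or networks too narrow to meet our width assumption. Finally, we do not know whether $\log^2$ can be replaced by $\log$ for every target.

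\subsection{Outline}

Section \ref{sec:framework} sets up the training problem. Section \ref{sec:results} states the results and describes the argument, and \S\ref{sec:conclusions} concludes. All proofs are in Appendix \ref{sec:proofs}.

\section{Framework}\label{sec:framework}

\subsection{Problem formulation}

Let $\cU=(-1,1)^d$ and let $\varrho$ be the uniform probability measure on $\cU$. The norms $\nm{\cdot}_{L^2}$ and $\nm{\cdot}_{L^\infty}$ refer to $\varrho$. We write $\nm{\cdot}$ for the Euclidean norm and $\nm{\cdot}_F$ for the Frobenius norm. The data are $(\bx_j,f(\bx_j))$, $j=1,\ldots,m$, where the $\bx_j$ are independent with distribution $\varrho$.

\begin{assumption}\label{ass:f}
The function $f$ is real analytic in a neighbourhood of $[-1,1]^d$ and is not affine on $\cU$.
\end{assumption}

\subsection{Deep learning with weight decay}

\begin{definition}[Fully connected ReLU network]
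An \emph{architecture} consists of a number $L\ge2$ of hidden layers and widths $N_1,\ldots,N_L\geq1$. We set $N_0=d$ and $N_{L+1}=1$. Its parameter space $\cN$ consists of all $\theta=(\bW_\ell,\bm b_\ell)_{\ell=1}^{L+1}$ with $\bW_\ell\in\R^{N_\ell\times N_{\ell-1}}$ and $\bm b_\ell\in\R^{N_\ell}$. With $\sigma(t)=\max\{t,0\}$ applied entrywise, we define
\[
\bh_0(\bx)=\bx,\qquad \bz_\ell=\bW_\ell\bh_{\ell-1}+\bm b_\ell,\qquad \bh_\ell=\sigma(\bz_\ell),\qquad \Phi_\theta=\bz_{L+1}.
\]
\end{definition}

For $\beta\in[0,1]$, the weight decay penalty is
\[
\cJ(\theta)=\sum_{\ell=1}^{L+1}\left(\nm{\bW_\ell}_F^2+\beta\nm{\bm b_\ell}^2\right).
\]
The usual choices are $\beta=0$ and $\beta=1$. Given $\lambda>0$, the training problem is
\begin{equation}\label{eq:train}
\mathrm{minimize}_{\theta\in\cN}\ \ \frac1m\sum_{j=1}^m\left(\Phi_\theta(\bx_j)-f(\bx_j)\right)^2+\lambda\cJ(\theta).
\end{equation}
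We call $\theta$ an \emph{interpolant} if $\Phi_\theta(\bx_j)=f(\bx_j)$ for all $j$. Any minimizer $\hat\theta$ of \eqref{eq:train} satisfies
\begin{equation}\label{eq:cheap}
\cJ(\hat\theta)\le\cJ(\theta)\quad\text{for every interpolant }\theta\in\cN .
\end{equation}
This is the only property of $\hat\theta$ that our lower bounds use. They therefore also apply to the square-root loss of \cite{AD} and to minimum-norm interpolation.

\subsection{The practical existence theorem}

Our benchmark is the result of \cite[\S5.3]{AD}. Suppose that $\nm{f}_{L^\infty}\le1$ and that $f$ is holomorphic near a Bernstein polyellipse. Then there are a family of ReLU networks with fixed hidden layers and a weighted $\ell^1$-penalty on the output layer such that, with probability at least $1-\varepsilon$, every minimizer $\hat\Phi$ of the penalized square-root loss satisfies
\begin{equation}\label{eq:AD}
\nm{f-\hat\Phi}_{L^\infty}\le C\exp\left(-c\,\big(m/\mathrm{polylog}(m/\varepsilon)\big)^{1/(2d)}\right).
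\end{equation}
Here $c,C>0$ depend on $f$ and $d$. For fixed $d$, the size of these networks is polynomial in $m$.

\section{Theoretical results}\label{sec:results}

\subsection{Nonexistence of good training with weight decay}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption \ref{ass:f}. There is a constant $C>0$, depending only on $f$ and $d$, with the following property. Let $m\ge2$, $0<\varepsilon<1$ and $\beta\in[0,1]$, and fix any architecture with $L\ge2$ and $N_1,N_2\ge2\lceil\sqrt m\rceil$. Then, with probability at least $1-\varepsilon$, there is an interpolant $\theta^\circ\in\cN$ such that, for all $\theta\in\cN$,
\[
\cJ(\theta)\le\cJ(\theta^\circ)\quad\Longrightarrow\quad\nm{f-\Phi_\theta}_{L^2}\ge\exp\left(-C\log^2(m/\varepsilon)\right).
\]
In particular, on this event, the error bound holds for every minimizer of \eqref{eq:train} and every $\lambda>0$.
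\end{theorem}

To obtain $k$ correct digits with probability greater than $1/2$, weight decay on such architectures thus needs at least $\frac12\exp(c\sqrt k)$ samples. By \eqref{eq:AD}, the handcrafted scheme needs only $k^{2d}$ samples, up to constants and logarithms.

\begin{remark}
The event in Theorem \ref{thm:main} does not depend on $\lambda$, so $\lambda$ may be tuned using the data or even $f$ itself. The architecture is fixed before sampling. If it is selected afterwards from $K$ fixed admissible candidates, a union bound gives the same conclusion with $\log^2(Km/\varepsilon)$. The width assumption is used only to construct one interpolant of moderate norm. It holds as soon as a constant-width network has slightly more than $4m$ weights between consecutive hidden layers.
\end{remark}

\subsection{Algebraic rates}

The next result shows that Theorem \ref{thm:main} determines the logarithm of the error up to a factor of order $\log m$, at least for wide networks and small $\lambda$. It follows from standard facts about shallow networks \cite{Breiman,Bach}.

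\begin{proposition}\label{prop:upper}
Let $f$ satisfy Assumption \ref{ass:f}. Let $m\ge2$, $0<\varepsilon<1$, $\beta\in[0,1]$, $L\geq2$, $N_1\ge m+1$ and $0<\lambda\le1/(Lm^3)$. Then, with probability at least $1-\varepsilon$, every minimizer $\hat\theta$ of \eqref{eq:train} satisfies
\[
\nm{f-\Phi_{\hat\theta}}_{L^\infty}\le C\left(\log(m/\varepsilon)/m\right)^{1/d},
\]
where $C$ depends only on $f$ and $d$.
\end{proposition}

In general, the exponent $1/d$ cannot be improved by more than a factor of two.

\begin{proposition}\label{prop:quad}
Let $f(\bx)=(1+(x_1+\cdots+x_d)/d)^2$. Let $m\ge2$, $0<\varepsilon<1$, $\beta=0$, $L\geq2$ and $N_1\ge m$. Then, with probability at least $1-\varepsilon$, every minimizer $\hat\theta$ of \eqref{eq:train}, for every $\lambda>0$, satisfies
\[
\nm{f-\Phi_{\hat\theta}}_{L^\infty}\ge\tfrac14(\varepsilon/m)^{2/d}.
\]
\end{proposition}

Hence this training problem suffers from the curse of dimensionality in the uniform norm on a function that quadratic interpolation recovers exactly from $\binom{d+2}{2}$ random samples.

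\subsection{Overview of the proof of Theorem \ref{thm:main}}

We do not analyze the minimizers. Instead we fix, before sampling, a network that is almost the cheapest among all highly accurate ones. We then show that a random sample can be interpolated more cheaply. There are three steps.

First, we show that most points have a \emph{lever}. This is a perturbation of the weights that acts like a small translation of the input at one sample point, while leaving the outputs at the other sample points almost unchanged. Suppose that a substantial set of points has no lever. Then, near this set, the kinks of steep neurons must be clustered at each of $O(\log m)$ successive scales. The network can only reproduce the curvature of $f$ there by passing it through a chain of neurons, one for each scale. Such chains are too expensive for a network of moderate norm. Each scale is smaller than the previous one by a power of $m$, which is the origin of $\log^2m$.

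Second, if all of $n$ points have levers, we use them to lower the penalty while interpolating $f$ at all but one of the points.

Third, we take $n=2m$. Of two independent samples, at least one then has a cheaper interpolant with high probability. By independence, so does a single sample.

Several ingredients come from earlier work. The passage between weight decay and the product of Frobenius norms is from \cite{NTS}. The fact that a moderate product forces most layers to be nearly of rank one is from \cite{GRS}; see also \cite{TVS,Jacot}. Bounding the norm of a minimizer by that of an explicit interpolant is a step in \cite{POWSS}, and interpolants of width $O(\sqrt m)$ appear in \cite{SYZ,HK}. The effect of the positive part on the variation of the derivative was studied in \cite{Savare} and, for deep networks, in \cite{NN}. The use of a second sample goes back to \cite{VC}.

\section{Conclusions}\label{sec:conclusions}

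We have shown that exact weight decay training of overparametrized ReLU networks does not attain the rate \eqref{eq:AD} on any analytic, non-affine function, whatever the depth and however large the width. A practical existence theorem with this rate must therefore change the activation, change the penalty, or restrict the architecture. It remains open whether the true rate is algebraic for every target, and whether narrow, deep ReLU networks behave differently.

\appendix

\section{Proofs}\label{sec:proofs}

We write $P(\theta)=\prod_{\ell=1}^{L+1}\nm{\bW_\ell}_F$. The function $\Phi_\theta$ is $P(\theta)$-Lipschitz. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
P(\theta)\le\left(\cJ(\theta)/(L+1)\right)^{(L+1)/2}.
\end{equation}
Constants denoted by $c$ or $C$, with or without numerical subscripts, depend only on $f$ and $d$ unless they are introduced as coefficients.

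\subsection{Interpolants of moderate norm}

\begin{lemma}\label{lem:pad}
Suppose that the data are interpolated by a network with two hidden layers of widths at most $N_1$ and $N_2$, whose three blocks $(\bW_\ell\ \bm b_\ell)$ each have Frobenius norm at most $R$, where $R\ge1$. Then there is an interpolant $\theta_0\in\cN$ with $\cJ(\theta_0)\le CLR^6$ such that $\cJ(\theta)\le\cJ(\theta_0)$ implies $P(\theta)\le CR^{12}$.
\end{lemma}

\begin{proof}
Unused parameters are set to zero. For $L=2$, use the given network and \eqref{eq:amgm}. Let $L\ge3$ and $M=\nm f_{L^\infty}$. For $\ell=1,2,3$, divide $\bW_\ell$ by $R$ and $\bm b_\ell$ by $R^\ell$. Then add $M/R^3$ to the third bias. At $\bx_j$, the third layer now takes the nonnegative value $(f(\bx_j)+M)/R^3$. Pass this through $L-2$ scalar weights, each equal to $R^{3/(L-2)}$, and use the output bias $-M$. The result is an interpolant with $\cJ(\theta_0)\le(L+1+c)R^{6/(L-2)}$, where $c=(1+M)^2+M^2$. If $\cJ(\theta)\le\cJ(\theta_0)$, then \eqref{eq:amgm} gives $P(\theta)\le\mathrm{e}^{c/2}R^{3(L+1)/(L-2)}\le\mathrm{e}^{c/2}R^{12}$.
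\end{proof}

\begin{lemma}\label{lem:interp}
Under the assumptions of Theorem \ref{thm:main}, with probability at least $1-\varepsilon/2$ there is an interpolant $\theta_0\in\cN$ such that $\cJ(\theta)\le\cJ(\theta_0)$ implies $P(\theta)\le(m/\varepsilon)^{C_1}$.
\end{lemma}

\begin{proof}
Let $\gamma=\varepsilon/m^2$ and $k=\lceil\sqrt m\rceil$. With probability at least $1-\binom m2\gamma\geq1-\varepsilon/2$, the first coordinates of the sample points are $\gamma$-separated. Our network depends only on the first coordinate $t$. Split its ordered sample values into at most $k$ consecutive blocks of at most $k$ values each.

On a block $s_1<\cdots<s_{k'}$, put $s_0=s_1-\gamma$. The data on this block are interpolated by
\[
\sum_{j=0}^{k'-1}a_j\sigma(t-s_j)=\sum_{j=0}^{k'-1}\left(\sigma\big(a_j^+(t-s_j)\big)-\sigma\big(a_j^-(t-s_j)\big)\right),\qquad|a_j|\le C/\gamma,
\]
where $a_j^\pm=\sigma(\pm a_j)$. Let the first layer consist of the at most $2k$ functions $\sigma(t-s)$, where $s$ is the first or last value of a block. Their affine combinations give all continuous piecewise affine functions with these knots on the range of the data. Hence a preactivation in the second layer can equal any prescribed affine function on each block. So $2k$ neurons in the second layer, with output weights $\pm1$, realize the displayed sums on all blocks at once. All parameters are bounded by $C/\gamma^2$. Now apply Lemma \ref{lem:pad} with $R=Cm/\gamma^2$.
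\end{proof}

\subsection{Networks restricted to a line}\label{ss:line}

In \S\ref{ss:line}--\S\ref{ss:cheaper}, $\Phi$ is a \emph{normalized} network, meaning that $\nm{\bW_\ell}_F=1$ for all $\ell$. Its depth, widths and biases are arbitrary. We fix a unit vector $\be\in\R^d$ and a number $0<\kappa\le\kappa_0$, and put $E=\log(1/\kappa)$. Here $\kappa_0$ is small enough, depending only on $d$, for the numerical inequalities below to hold.

Hidden neurons are indexed by $i$. Neuron $i$ lies in layer $\ell(i)$ and has preactivation $z_i$ and activation $h_i=\sigma(z_i)$. We write $r_i$ for the norm of its row in $\bW_{\ell(i)}$. For a set $B$ of neurons, let $|B|_r=\sum_{i\in B}r_i^2$. Thus $|B|_r=1$ if $B$ is a whole layer.

On a line parallel to $\be$, parametrized by arc length, all these functions are piecewise affine with finitely many break points. A prime denotes the derivative in the direction $\be$. Statements about derivatives always exclude the break points. For an open interval $I$ of the line, let $V_I(u)$ be the sum of the absolute values of the jumps of $u'$ in $I$. For a vector-valued function, let $V_I(\bu)=(\sum_jV_I(u_j)^2)^{1/2}$. By the Cauchy--Schwarz inequality, for $i$ in layer $\ell$,
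\begin{equation}\label{eq:basic}
|h_i'|\le|z_i'|\le r_i\nm{\bh'_{\ell-1}},\qquad V_I(z_i)\le r_iV_I(\bh_{\ell-1}).
\end{equation}
Consequently $|\Phi'|\le\nm{\bh_\ell'}\le\nm{\bz_\ell'}\le1$ and $V_I(\bz_\ell)\le V_I(\bh_{\ell-1})$.

We say that $i$ \emph{switches} on $I$ if $z_i$ takes both signs on $I$. Otherwise $h_i=0$ or $h_i=z_i$ on $I$.

\begin{lemma}\label{lem:var}
We have $V_\R(\Phi)\le2$, $V_\R(h_i)\le2r_i$ and $V_I(h_i)\le V_I(z_i)+2\sup_I|z_i'|$.
\end{lemma}

\begin{proof}
For a continuous piecewise affine $u$ on $\R$ with successive slopes $s_1,\ldots,s_k$, let $V^*(u)$ be the variation of the sequence $0,s_1,\ldots,s_k,0$. This is a seminorm, and we claim that $V^*(\sigma(u))\le V^*(u)$. Subdivide the pieces at the end points of the components of $\{u<0\}$. On a bounded component the slopes start negative and end positive, so a zero can be inserted among them without changing the variation. Now delete all original terms that belong to $\{u<0\}$. This does not increase the variation, and the remaining sequence has variation $V^*(\sigma(u))$. The claim follows.

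The inputs satisfy $\sum_jV^*(x_j)^2=4$. By induction on the layer, $V^*(h_i)\le2r_i$ and $V^*(\Phi)\le2$. For the last inequality, apply the claim to $z_i|_I$, extended to $\R$ without further break points.
\end{proof}

Suppose that $|\Phi'(t)|\ge\kappa$ at some point $t$. We record two consequences. First,
\begin{equation}\label{eq:budget}
|h_i'(t)|\le\tfrac12r_i\nm{\bh'_{\ell(i)-1}(t)}\ \text{ for all }i\in B\quad\Longrightarrow\quad|B|_r\le3E .
\end{equation}
Indeed, if $B_\ell$ is the part of $B$ in layer $\ell$, then $\nm{\bh_\ell'(t)}^2\le(1-\frac34|B_\ell|_r)\nm{\bh'_{\ell-1}(t)}^2$. Hence $\kappa^2\le\exp(-\frac34|B|_r)$.

Second, let $\bu_\ell$ and $\bv_\ell$ be leading left and right singular vectors of $\bW_\ell$, and put
\[
\delta_\ell=\nm{\bW_\ell-\bu_\ell\bu_\ell^\top\bW_\ell}_F=\nm{\bW_\ell-\bW_\ell\bv_\ell\bv_\ell^\top}_F,\qquad g_\ell=\ip{\bu_\ell}{\bz_\ell'}.
\]
The spectral norm of $\bW_\ell$ is $(1-\delta_\ell^2)^{1/2}$, and the product of these norms is at least $\kappa$. Hence
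\begin{equation}\label{eq:rank}
\sum_\ell\delta_\ell^2\le2E,\qquad\text{and everywhere}\qquad\nm{\bz_\ell'-g_\ell\bu_\ell}\le\delta_\ell .
\end{equation}

The next lemma bounds the total weight of the switching neurons, independently of the depth.

\begin{lemma}\label{lem:switch}
Let $I$ be a bounded open interval on which $\Phi'\ge\kappa$ throughout or $\Phi'\le-\kappa$ throughout. Let $\Sigma$ be the set of neurons that switch on $I$. Then $|\Sigma|_r\le14E/\kappa^2$. If also $V_I(\bh_\ell)\le\kappa/10$ for all $\ell$, then $|\Sigma|_r\le9E$.
\end{lemma}

\begin{proof}
If $i\in\Sigma$ and $z_i$ is strictly monotone on $I$, then $h_i$ vanishes near an end of $I$. Applying \eqref{eq:budget} near each end shows that these neurons contribute at most $6E$.

For any other $i\in\Sigma$, in layer $\ell$ say, there are $s\ne t$ in $I$ with $z_i(s)=z_i(t)$. Let $\bm\xi=(\bh_{\ell-1}(t)-\bh_{\ell-1}(s))/(t-s)$, so that $\nm{\bm\xi}\le1$. The output is a $1$-Lipschitz function of $\bz_\ell$, so $\nm{\bW_\ell\bm\xi}\ge\kappa$. Therefore $a:=|\ip{\bv_\ell}{\bm\xi}|\ge\kappa-\delta_\ell$. Write the row of $i$ as $\alpha_i\bv_\ell+\bm\omega_i$ with $\bm\omega_i\perp\bv_\ell$. This row is orthogonal to $\bm\xi$, so $\alpha_i^2a^2\le\nm{\bm\omega_i}^2(1-a^2)$, that is, $r_i^2a^2\le\nm{\bm\omega_i}^2$. The sum of $\nm{\bm\omega_i}^2$ over the layer is $\delta_\ell^2$. If $\delta_\ell\le\kappa/2$, these neurons of layer $\ell$ therefore contribute at most $4\delta_\ell^2/\kappa^2$. If $\delta_\ell>\kappa/2$, the same bound is trivial. Summing with \eqref{eq:rank} proves the first claim.

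Under the additional assumption, each such neuron satisfies $\sup_I|z_i'|\le V_I(z_i)\le r_i\kappa/10$. Since $\nm{\bh'_{\ell-1}}\ge\kappa$, they contribute at most $3E$ by \eqref{eq:budget}.
\end{proof}

By a \emph{chord} we mean the intersection of $\cU$ with a line parallel to $\be$. To \emph{cut} an interval means to remove finitely many points from it.

\begin{lemma}\label{lem:cut}
Let $0<\omega\le\kappa$. Every chord can be cut into at most $\omega^{-7}$ open intervals $J$ with the following properties. We have $|J|\le\kappa$ and $V_J(\Phi)\le\kappa$. Moreover, if $|\Phi'|\ge2\kappa$ somewhere in $J$, then $V_J(\bh_\ell)\le\omega$ for all $\ell$.
\end{lemma}

\begin{proof}
An interval carrying a measure of mass $M$ can be cut into at most $1+M/a$ open intervals of mass at most $a$. By Lemma \ref{lem:var}, the first two properties can thus be arranged with at most $(3+2\sqrt d)/\kappa$ intervals $I$. If $|\Phi'|\ge2\kappa$ somewhere in $I$, then Lemma \ref{lem:switch} applies to $I$. For $J\subset I$, we have
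\[
V_J(\bh_\ell)^2\le V_J(\bh_{\ell-1})^2+\sum_{i\in\Sigma,\ \ell(i)=\ell}V_J(h_i)^2,\qquad\text{so}\qquad V_J(\bh_\ell)^2\le\sum_{i\in\Sigma}2r_iV_J(h_i).
\]
The last expression is a measure in $J$, of total mass at most $4|\Sigma|_r\le56\kappa^{-3}$. Cut $I$ into at most $57\kappa^{-3}\omega^{-2}$ intervals of mass at most $\omega^2$. The total number of intervals is at most $\omega^{-7}$.
\end{proof}

\subsection{Existence of levers}\label{ss:levers}

Fix an integer $2\le n\le1/\kappa$ and set
\begin{equation}\label{eq:params}
p=\lceil1400\log_2(1/\kappa)\rceil,\qquad\zeta=2^{-p},\qquad\delta=\zeta^6,\qquad Q=\delta^{-5},\qquad\eta=Q^{-11p}.
\end{equation}
Thus $\zeta\le\kappa^{1400}$, $Q$ is an integer and $\log(1/\eta)=O(E^2)$. We have not optimized these exponents.

Suppose that $F\in C^2(\cU)$ satisfies
\begin{equation}\label{eq:accurate}
\nm F_{L^\infty}\le1/\kappa,\qquad\nm{F-\Phi}_{L^\infty}\le\eta^4 .
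\end{equation}
Let $\Omega$ be the set of $\bx$ such that the segment $\{\bx+t\be:|t|\le\kappa\}$ lies in $\cU$, and $|F'|\ge4\kappa$ and $|F''|\ge\kappa$ on this segment.

We call $\bx\in\Omega$ \emph{tame} if it is not a break point, $|\Phi'(\bx)|\ge2\kappa$, and $V_I(\bh_\ell)\le\delta$ for all $\ell$ on the interval $I=\{\bx+t\be:|t|<\delta^8\}$. The sets that we measure below are Borel, since they are defined by membership of $\Omega$ and by semialgebraic conditions on points and function values.

\begin{lemma}\label{lem:tame}
On every chord, the points of $\Omega$ that are not tame have one-dimensional measure at most $\kappa$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cut} with $\omega=\delta$, and let $J$ be one of the intervals that meets $\Omega$. Then $|F'|\ge4\kappa$ on $J$. If $|\Phi'|<2\kappa$ somewhere in $J$, then $|\Phi'|<3\kappa$ on $J$, and \eqref{eq:accurate} gives $|J|\le2\eta^4/\kappa$. Otherwise, all but finitely many points of $J\cap\Omega$ at distance at least $\delta^8$ from the ends of $J$ are tame. The measure in question is therefore at most $\delta^{-7}(2\eta^4/\kappa+2\delta^8)\le\kappa$.
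\end{proof}

We consider perturbations $\bD=(\bD_\ell)_{\ell=2}^{L+1}$, where $\bD_\ell$ has the same shape as $\bW_\ell$. Let $\bD^{(i)}$ be the column of $\bD_{\ell(i)+1}$ that multiplies $h_i$, and define the norm
\[
\tnm{\bD}=\Big(\sum_\ell\nm{\bD_\ell}_F^2\Big)^{1/2}+\sum_ir_i\nm{\bD^{(i)}}.
\]

\begin{definition}[Lever]
Let $\bx$ be tame and let $Y$ be a finite set of tame points. A \emph{lever} for $\bx$ relative to $Y$ is a perturbation $\bD$ with $\tnm\bD\le1/\eta$, together with real numbers $a_\ell(\by)$, such that for all $\by\in Y\cup\{\bx\}$ and $2\le\ell\le L+1$,
\[
\nm{\bD_\ell\bh_{\ell-1}(\by)-a_\ell(\by)\bz_\ell'(\by)}\le\delta|a_\ell(\by)|,\qquad\sum_\ell|a_\ell(\by)|\le\zeta^{-5},
\]
and such that $\sum_\ell a_\ell(\bx)=1$ and $\sum_\ell a_\ell(\by)=0$ for $\by\in Y$.
\end{definition}

Informally, layer $\ell$ of a lever moves the input $\by$ by $a_\ell(\by)\be$. These moves cancel at the points of $Y$.

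\begin{proposition}\label{prop:lever}
Let $Y$ be a set of at most $n$ tame points. On every chord, the tame points that have no lever relative to $Y$ form a set of one-dimensional measure at most $\kappa$.
\end{proposition}

\begin{proof}
Call this set $A$, and suppose that $|A|>\kappa$. Lemma \ref{lem:cut} with $\omega=\kappa/10$ gives an interval $J$ with $|J|\le\kappa$ and $|A\cap J|\ge\kappa^9$. Since $J$ contains a tame point, $\Phi'$ has constant sign on $J$, and
\[
|\Phi'|\ge\kappa\ \text{ and }\ |F''|\ge\kappa\ \text{ on }J,\qquad V_J(\bh_\ell)\le\kappa/10\ \text{ for all }\ell .
\]
Let $\Sigma$ be the set of neurons that switch on $J$, and let $\Sigma_\ell$ be its part in layer $\ell$. By Lemma \ref{lem:switch}, $|\Sigma|_r\le9E$.

If $\delta_\ell\le\delta$, then \eqref{eq:rank} gives $|g_\ell|\ge\kappa/2$ on $J$, and $\kappa\le|g_\ell|\le1$ at every tame point. Since $g_\ell$ varies by at most $\kappa/10$ on $J$, we may choose the sign of $\bu_\ell$ so that $g_\ell>0$ on $J$.

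For an interval $I\subset J$, let $\mu_i(I)=\inf_I|z_i'|\le r_i$. Call $i$ \emph{steep} on $I$ if $\mu_i(I)>V_I(z_i)$. In that case $z_i$ is strictly monotone on $I$. As $\sup_I|z_i'|\le\mu_i(I)+V_I(z_i)$, Lemma \ref{lem:var} gives
\begin{equation}\label{eq:steep}
V_I(h_i)\le\begin{cases}5\mu_i(I)&\text{if $i$ is steep on $I$},\\5V_I(z_i)&\text{otherwise}.\end{cases}
\end{equation}
Let $\cG$ be a set of neurons. The \emph{$\cG$-load} of a subinterval $I'$ of $I$ is the sum of $\mu_i(I)^2$ over all $i\in\cG$ that are steep on $I$ and switch on $I'$.

\medskip
\noindent\emph{Step 1: few subintervals have a large load.} Cut an interval $I\subset J$ into pieces that each meet $A$ in the same measure $\alpha>0$. Let $\Theta>0$ and $K=\kappa^{-4}(\Theta\alpha)^{-2}$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\cG$ is a single hidden layer, and $2K\le1/\eta$;
\item[(b)] $\cG$ is the union of the hidden layers $\ell$ with $\delta_{\ell+1}\le\delta$, and $K\le\kappa^2\zeta^{-5}$.
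\end{enumerate}
We claim that at most $9n$ pieces have $\cG$-load at least $\Theta$.

Suppose not, and ignore the first and last pieces of $I$. At least $8n$ pieces of load at least $\Theta$ remain. By the symmetry between left and right, we may assume that in $4n$ of them the increasing neurons carry a load of at least $\Theta/2$. Taking every second one gives pieces $I_1,\ldots,I_{2n}$, ordered from left to right, no two of which are adjacent. Let $\cG_j$ consist of the neurons in $\cG$ that are steep and increasing on $I$ and switch on $I_j$. These are disjoint subsets of $\Sigma$. In the piece immediately to the right of $I_k$, choose a point $\by_k\in A$ at distance at least $\alpha/2$ from $I_k$. On tame points, define
\[
\psi_j=\sum_{i\in\cG_j}\mu_i(I)h_i\quad\text{in case (a)},\qquad\psi_j=\sum_{i\in\cG_j}\frac{\mu_i(I)h_i}{g_{\ell(i)+1}}\quad\text{in case (b)}.
\]

Consider the $2n\times2n$ matrix with entries $\psi_j(\by_k)$. It is triangular, because $\psi_j(\by_k)=0$ for $k<j$. Its diagonal entries are at least $\Theta\alpha/4$. For $i\in\Sigma$ we have $0\le h_i\le r_i\kappa$ on $J$, so all entries lie between $0$ and $9E\le1/\kappa$. Its singular values $s_1\ge\cdots\ge s_{2n}$ thus satisfy $s_1\le2n/\kappa$ and $s_1^ns_{n+1}^n\ge(\Theta\alpha/4)^{2n}$. Hence
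\[
s_{n+1}\ge\kappa(\Theta\alpha)^2/(32n)\ge\sqrt{2n}/K .
\]
The span of the leading $n+1$ singular vectors in the index $j$ contains a unit vector $(c_j)$ for which $\psi=\sum_jc_j\psi_j$ vanishes on $Y$. For some $\bx\in\{\by_1,\ldots,\by_{2n}\}$ we then have $|\psi(\bx)|\ge1/K$. Put $\xi_i=c_j\mu_i(I)/\psi(\bx)$ for $i\in\cG_j$, and $\xi_i=0$ for all other neurons. Then $|\xi_i|\le Kr_i$. Let $\bm\xi_\ell$ be the vector of the $\xi_i$ in layer $\ell$.

In case (a), set $\bD_{\ell+1}=\bz'_{\ell+1}(\bx)\bm\xi_\ell^\top$ and $a_{\ell+1}(\by)=\ip{\bm\xi_\ell}{\bh_\ell(\by)}$. Only one layer contributes, and there $a_{\ell+1}$ equals $1$ at $\bx$ and $0$ on $Y$. Also $\tnm\bD\le2K\le1/\eta$. So $\bD$ is a lever for $\bx$.

In case (b), set $\bD_{\ell+1}=\bu_{\ell+1}\bm\xi_\ell^\top$ and $a_{\ell+1}(\by)=\ip{\bm\xi_\ell}{\bh_\ell(\by)}/g_{\ell+1}(\by)$ for the layers $\ell$ of $\cG$, and set both to zero otherwise. Then $\sum_\ell a_\ell=\psi/\psi(\bx)$, and the first inequality in the definition of a lever follows from \eqref{eq:rank}. For $i\in\Sigma$, the function $h_i$ is $r_i$-Lipschitz and vanishes somewhere in $\cU$, so $h_i\le2\sqrt d\,r_i$ on $\cU$. Therefore
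\[
\sum_\ell|a_\ell(\by)|\le18\sqrt d\,EK/\kappa\le\zeta^{-5},\qquad\tnm\bD\le K\big(\sqrt{9E}+9E\big)\le1/\eta .
\]
Again $\bD$ is a lever for $\bx$. In both cases this contradicts $\bx\in A$, which proves the claim.

\medskip
\noindent\emph{Step 2: most layers are almost linear on a subinterval.} Call a hidden layer $\ell$ \emph{ordinary} if $\ell\ge2$, $\delta_{\ell-1}\le\delta$, $\delta_{\ell+1}\le\delta$ and $|\Sigma_{\ell-1}|_r\le\delta^2$. Otherwise call it \emph{exceptional}. By \eqref{eq:rank}, there are at most $1+13E/\delta^2\le\delta^{-3}$ exceptional layers.

Cut $J$ into $10n$ pieces that meet $A$ in equal measure $\alpha_0\ge\kappa^{11}$. Apply Step 1(b) with $\Theta=\zeta^2$. This is allowed, because $K\le\kappa^{-26}\zeta^{-4}\le\kappa^2\zeta^{-5}$. We obtain a piece $I_0$ of load less than $\zeta^2$. Let $B$ be the set of neurons in ordinary layers that switch on $I_0$. We claim that
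\begin{equation}\label{eq:ordinary}
\sum_{i\in B}V_{I_0}(h_i)^2\le26\zeta^2 .
\end{equation}

By \eqref{eq:steep}, the neurons that are steep on $J$ contribute at most $25\zeta^2$. Let $i\in B$, in layer $\ell$, not be steep on $J$. On $J$ we can write
\[
\bh_{\ell-1}=\bm\Pi\bz_{\ell-1}+\bq,\qquad\bz_{\ell-1}=G\bu_{\ell-1}+\bm w .
\]
Here $\bm\Pi$ is a fixed coordinate projection, $\bq$ consists of the activations in $\Sigma_{\ell-1}$, and $G=\ip{\bu_{\ell-1}}{\bz_{\ell-1}}$. Since layer $\ell$ is ordinary, $\nm{\bq'}\le\delta$, $V_J(\bq)\le2\delta$, $\nm{\bm w'}\le\delta$ and $V_J(\bm w)\le\delta$. Hence $z_i=bG+\chi$ on $J$ for some $b\in\R$, where $|\chi'|\le2\delta r_i$ and $V_J(\chi)\le3\delta r_i$. Also $|G'|=|g_{\ell-1}|\ge\kappa/2$ and $V_J(G)\le\kappa/10$. As $i$ is not steep,
\[
|b|\kappa/2-2\delta r_i\le\mu_i(J)\le V_J(z_i)\le|b|\kappa/10+3\delta r_i .
\]
It follows that $|b|\kappa\le13\delta r_i$ and $V_J(z_i)\le5\delta r_i$. By \eqref{eq:steep}, $V_J(h_i)\le25\delta r_i$. These neurons thus contribute at most $625\delta^2\cdot9E\le\zeta^2$, which proves \eqref{eq:ordinary}.

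\medskip
\noindent\emph{Step 3: repeated subdivision.} Let $\cC_0=\{I_0\}$. For $k=1,\ldots,p$, cut each $I\in\cC_{k-1}$ into $Q$ pieces that meet $A$ in equal measure $\alpha_k=\alpha_0Q^{-k}$. Discard each piece whose load, for some exceptional layer, is at least $\Theta=Q^{-4p}$. Let $\cC_k$ be the collection of all remaining pieces. Step 1(a) applies, because $2K\le2\kappa^{-26}Q^{10p}\le1/\eta$. So at most $9n\delta^{-3}\le\delta Q$ pieces of each $I$ are discarded, and
\begin{equation}\label{eq:survive}
\sum_{I\in\cC_p}|I|\ge(1-\delta)^p\alpha_0\ge\kappa^{11}/2 .
\end{equation}

We now show that $\Phi$ has very little curvature on these intervals. Define the seminorm
\[
\widehat V(u)=\sum_{k=0}^p2^k\sum_{I\in\cC_k}V_I(u).
\]
If $i$ does not switch on $I_0$, then $\widehat V(h_i)\le\widehat V(z_i)$. For the neurons that switch on $I_0$, we claim that
\begin{equation}\label{eq:rec}
\widehat V(h_i)\le2r_i+10\widehat V(z_i)+\nu_i,\qquad\text{where}\quad\sum_i\nu_i^2\le105 .
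\end{equation}
In an ordinary layer, take $\nu_i=2^{p+1}V_{I_0}(h_i)$. By \eqref{eq:ordinary}, these terms contribute at most $104$ to $\sum_i\nu_i^2$.

Now let $i$ lie in an exceptional layer. The term $k=0$ of $\widehat V(h_i)$ is at most $2r_i$. For $k\geq1$ and $I\in\cC_{k-1}$, consider the sum of $V_{I'}(h_i)$ over the pieces $I'\in\cC_k$ of $I$. If $i$ is steep on $I$ and switches on one of these pieces, the sum is at most $5\mu_i(I)$ by \eqref{eq:steep}. In all other cases it is at most $5V_I(z_i)$. Let $\nu_i$ be the sum of $2^k\cdot5\mu_i(I)$ over all occurrences of the first case. Then the first inequality in \eqref{eq:rec} holds. Each of the at most $Q^k$ intervals of $\cC_k$ has load less than $\Theta$. By the triangle inequality, the Euclidean norm of $(\nu_i)$ over one exceptional layer is at most
\[
5\sum_{k=1}^p(2Q)^k\sqrt\Theta\le10(2/Q)^p .
\]
The at most $\delta^{-3}$ exceptional layers therefore contribute at most $1$ to $\sum_i\nu_i^2$. This proves \eqref{eq:rec}.

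Let $X_0=1$ and $X_\ell=1+\sum_{\ell(i)=\ell}\widehat V(h_i)^2$. By the Cauchy--Schwarz inequality, $\widehat V(z_i)^2\le r_i^2(X_{\ell-1}-1)$ for $i$ in layer $\ell$. For a neuron that switches on $I_0$, \eqref{eq:rec} then gives $\widehat V(h_i)^2\le300r_i^2X_{\ell-1}+3\nu_i^2$. With $\nu_i=0$ for the other neurons, we obtain
\[
X_\ell\le\left(1+300|\Sigma_\ell|_r\right)X_{\ell-1}+3\sum_{\ell(i)=\ell}\nu_i^2 .
\]
Since $|\Sigma|_r\le9E$, this yields $\widehat V(\Phi)^2\le X_L\le316\kappa^{-2700}$. In particular,
\begin{equation}\label{eq:flat}
\sum_{I\in\cC_p}V_I(\Phi)\le2^{-p}\,\widehat V(\Phi)\le18\kappa^{50}.
\end{equation}

\medskip
\noindent\emph{Step 4: comparison with $F$.} Let $I\in\cC_p$, and compare the secant slopes over the two halves of $I$. For $F$ they differ by at least $\kappa|I|/2$, and for $\Phi$ by at most $V_I(\Phi)$. By \eqref{eq:accurate} and $|I|\ge\kappa^{11}Q^{-p}$,
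\[
V_I(\Phi)\ge\kappa|I|/2-8\eta^4/|I|\ge\kappa|I|/4 .
\]
With \eqref{eq:survive}, this gives $\sum_{I\in\cC_p}V_I(\Phi)\ge\kappa^{12}/8$, which contradicts \eqref{eq:flat}.
\end{proof}

\subsection{From levers to cheaper interpolants}\label{ss:cheaper}

We keep the assumptions of \S\ref{ss:levers}. Call a tuple $(\bx_1,\ldots,\bx_n)$ \emph{good} if all its points are tame and each $\bx_k$ has a lever $\bD^k$ relative to the other points.

The projection of $\cU$ along $\be$ has volume at most $2^{d-1}\sqrt d$. So a set that meets every chord in measure at most $\kappa$ has $\varrho$-measure at most $\sqrt d\,\kappa$. We apply this to Lemma \ref{lem:tame} and, conditionally on the other points, to Proposition \ref{prop:lever}. For independent points with distribution $\varrho$, we get
\begin{equation}\label{eq:prob}
\mathbb P\big((\bx_1,\ldots,\bx_n)\text{ is not good}\big)\le n\big(\varrho(\cU\setminus\Omega)+2\sqrt d\,\kappa\big).
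\end{equation}

Fix a good tuple and let $\tau=\eta^3$. For $\bs\in[-\tau,\tau]^n$, put $\bm\Delta=\sum_ks_k\bD^k$ and $\bm\Delta_1=0$. Then $\tnm{\bm\Delta}\le n\eta^2\le\delta$. Let $\Phi_{\bs}$ be the network with weights $\bW_\ell+\bm\Delta_\ell$ and the same biases as $\Phi$.

\begin{lemma}\label{lem:move}
For all $k$ and all $\bs\in[-\tau,\tau]^n$, we have $|\Phi_{\bs}(\bx_k)-F(\bx_k+s_k\be)|\le\kappa^6\tau$.
\end{lemma}

\begin{proof}
Write $\by=\bx_k$. Let $a^j_\ell$ be the coefficients of the lever $\bD^j$, and put $a_\ell=\sum_js_ja_\ell^j(\by)$ and $H=n\tau\zeta^{-5}<\delta^8$. By the definition of a lever,
\[
\sum_\ell a_\ell=s_k,\qquad\sum_\ell|a_\ell|\le H,\qquad\sum_\ell\nm{\bm\Delta_\ell\bh_{\ell-1}(\by)-a_\ell\bz_\ell'(\by)}\le\delta H .
\]
Let $\tilde\bz_\ell$ and $\tilde\bh_\ell$ be the preactivations and activations of $\Phi_{\bs}$ at $\by$. Put $\bq_\ell=\bm\Delta_\ell\tilde\bh_{\ell-1}$ and $S=\sum_\ell\nm{\bq_\ell}$. Then $\tilde\bz_\ell=\bW_\ell\tilde\bh_{\ell-1}+\bm b_\ell+\bq_\ell$, so $\nm{\tilde\bh_\ell-\bh_\ell(\by)}\le S$ for all $\ell$. Hence $|\tilde h_i-h_i(\by)|\le r_iS+|q_i|$, where $q_i$ is the entry of $\bq_{\ell(i)}$ that belongs to $i$. By the Cauchy--Schwarz inequality,
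\[
\sum_\ell\nm{\bq_\ell-\bm\Delta_\ell\bh_{\ell-1}(\by)}\le\sum_i\nm{\bm\Delta^{(i)}}\,(r_iS+|q_i|)\le\tnm{\bm\Delta}\,S\le\delta S .
\]
It follows that $S\le H+\delta H+\delta S$, so $S\le2H$. Therefore $\sum_\ell\nm{\bq_\ell-a_\ell\bz_\ell'(\by)}\le3\delta H$.

Let $t_1=0$ and $t_\ell=a_2+\cdots+a_\ell$. Since $\by$ is tame and $|t_\ell|<\delta^8$,
\[
\nm{\bz_\ell(\by+t_\ell\be)-\bz_\ell(\by+t_{\ell-1}\be)-a_\ell\bz_\ell'(\by)}\le\delta|a_\ell| .
\]
Thus the errors $\epsilon_\ell=\nm{\tilde\bz_\ell-\bz_\ell(\by+t_\ell\be)}$ satisfy $\epsilon_1=0$ and
\[
\epsilon_\ell\le\epsilon_{\ell-1}+\nm{\bq_\ell-a_\ell\bz'_\ell(\by)}+\delta|a_\ell| .
\]
Since $t_{L+1}=s_k$, we conclude that $|\Phi_{\bs}(\by)-\Phi(\by+s_k\be)|\le4\delta H=4n\zeta\tau$. The lemma now follows from \eqref{eq:accurate} and $4n\zeta+\eta\le\kappa^6$.
\end{proof}

We next return to networks that are not normalized. Let $\theta\in\cN$ have weight matrices of Frobenius norms $w_1,\ldots,w_{L+1}>0$. Its \emph{normalization} $\Phi=\Phi_\theta/P(\theta)$ is obtained by dividing the $\ell$th weight matrix by $w_\ell$ and the $\ell$th bias by $w_1\cdots w_\ell$.

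We use the Poincar\'e--Miranda theorem \cite{Kulpa}. It states that a continuous map from a box in $\R^n$ to $\R^n$ has a zero if, for each $k$, its $k$th component is nonnegative on one of the two faces orthogonal to the $k$th axis and nonpositive on the other.

\begin{proposition}\label{prop:cheaper}
Let $\Phi$ be the normalization of $\theta\in\cN$, let $F=f/P(\theta)$ satisfy \eqref{eq:accurate}, and let $w=\max_\ell w_\ell$. If $(\bx_1,\ldots,\bx_n)$ is good, then there is a $\theta'\in\cN$ with
\[
\cJ(\theta')\le\cJ(\theta)-\kappa^5\tau w^2
\]
such that $\Phi_{\theta'}(\bx_k)=f(\bx_k)$ for all but at most one $k$.
\end{proposition}

\begin{proof}
As before, $\bW_\ell$ denotes the normalized weights. Let $\theta_{\bs}$ have the weights $w_\ell(\bW_\ell+\bm\Delta_\ell)$ and the biases of $\theta$. It realizes the function $P(\theta)\Phi_{\bs}$. We expand the squares in $\cJ$ and use $\tnm{\bm\Delta}^2\le n^2\eta^4\le\kappa^6\tau$. This gives coefficients $c_k$, independent of $\bs$, such that
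\begin{equation}\label{eq:expand}
\cJ(\theta_{\bs})-\cJ(\theta)\le w^2\Big(\sum_kc_ks_k+\kappa^6\tau\Big).
\end{equation}
We may assume that $|c_1|=\max_k|c_k|$. Since $\bx_k\in\Omega$, the two numbers $F(\bx_k\pm t\be)-F(\bx_k)$ have opposite signs and modulus at least $4\kappa t$ for $0<t\le\tau$.

\emph{Case 1: $|c_1|\ge\kappa^4$.} We give up the point $\bx_1$. Set $s_1=-\tau\,\mathrm{sign}(c_1)$, and let $s_2,\ldots,s_n$ range over $[-\kappa^2\tau,\kappa^2\tau]$. Since $4\kappa^3\tau>\kappa^6\tau$, Lemma \ref{lem:move} and the Poincar\'e--Miranda theorem give such an $\bs$ with $\Phi_{\bs}(\bx_k)=F(\bx_k)$ for all $k\ge2$. The right-hand side of \eqref{eq:expand} is at most $w^2\tau(-\kappa^4(1-n\kappa^2)+\kappa^6)\le-\kappa^5\tau w^2$. Take $\theta'=\theta_{\bs}$.

\emph{Case 2: $|c_1|<\kappa^4$.} We first fit slightly enlarged data and then shrink the network. Let $\gamma=\kappa^2\tau$, so that $\gamma|F|\le\kappa\tau$. As above, there is an $\bs\in[-\tau,\tau]^n$ with $\Phi_{\bs}(\bx_k)=(1+\gamma)F(\bx_k)$ for all $k$. By \eqref{eq:expand}, $\cJ(\theta_{\bs})\le\cJ(\theta)+2\kappa^3\tau w^2$. Choose $\ell$ with $w_\ell=w$. In $\theta_{\bs}$, divide the $\ell$th weight matrix, and the biases of the layers $\ell,\ldots,L+1$, by $1+\gamma$. This divides the output by $1+\gamma$, so the resulting $\theta'$ interpolates $f$ at all $n$ points. It lowers the penalty by at least
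\[
\left(1-(1+\gamma)^{-2}\right)(1-\delta)^2w^2\ge\kappa^2\tau w^2 .
\]
Since $\kappa^2-2\kappa^3\ge\kappa^5$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $f$ is not affine, there is a direction $\be$ for which neither $f'$ nor $f''$ vanishes identically on $\cU$. By analyticity, there is a $\vartheta\in(0,1]$ such that
\begin{equation}\label{eq:sublevel}
\varrho\left(\{\min(|f'|,|f''|)\le t\}\right)\le Ct^\vartheta,\qquad t>0 .
\end{equation}
Indeed, by the Weierstrass preparation theorem, each of the two functions is locally, in suitable linear coordinates, a nonvanishing factor times a monic polynomial in one variable. A monic polynomial of degree $k\geq1$ has modulus at most $t$ on a set of measure at most $2kt^{1/k}$. Fubini's theorem and compactness give \eqref{eq:sublevel}.

Let $T=(m/\varepsilon)^{C_1}$ be as in Lemma \ref{lem:interp}. We enlarge $C_1$ so that $C_1\geq1$ and $f$ is $T$-Lipschitz. Let $n=2m$ and $\kappa=T^{-C_2}$, where $C_2$ is chosen below, and define $\eta$ by \eqref{eq:params}. Put $c_0=\min\{1,(\sup_{\cU}f-\inf_{\cU}f)/(4\sqrt d)\}$ and
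\[
\mathcal A=\left\{\theta\in\cN:\ P(\theta)\le T,\ \nm{f-\Phi_\theta}_{L^\infty}\le c_0\eta^4\right\}.
\]
This set does not depend on the sample.

Let $\theta\in\mathcal A$. The oscillation of $\Phi_\theta$ on $\cU$ is at least half that of $f$, so $P(\theta)\ge c_0$. Hence $w=\max_\ell w_\ell\ge c_0$. Put $F=f/P(\theta)$. A point belongs to $\Omega$ if its distance to $\partial\cU$ exceeds $\kappa$ and $\min(|f'|,|f''|)\ge(4T+C)\kappa$ there. By \eqref{eq:sublevel}, $\varrho(\cU\setminus\Omega)\le C(T\kappa)^\vartheta$. We may therefore choose $C_2$, depending only on $f$ and $d$, so that $\kappa\le\min\{\kappa_0,1/n\}$ and, for every $\theta\in\mathcal A$, the bounds \eqref{eq:accurate} hold and the right-hand side of \eqref{eq:prob} is at most $\varepsilon^2/4$.

Suppose that $\mathcal A$ is not empty. Choose $\theta^*\in\mathcal A$ with $\cJ(\theta^*)<\inf_{\mathcal A}\cJ+\kappa^5\tau c_0^2$. Let $q$ be the probability that a sample of size $m$ has no interpolant with penalty less than $\inf_{\mathcal A}\cJ$. Draw two independent samples of size $m$. If their union is good for $\theta^*$, then Proposition \ref{prop:cheaper} gives a network with penalty less than $\inf_{\mathcal A}\cJ$ that misses at most one of the $2m$ points. It interpolates at least one of the two samples completely. Hence $q^2\le\varepsilon^2/4$, that is, $q\le\varepsilon/2$.

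With probability at least $1-\varepsilon$, both such an interpolant and the interpolant $\theta_0$ of Lemma \ref{lem:interp} exist. Let $\theta^\circ$ be the one with the smaller penalty. If $\mathcal A$ is empty, let $\theta^\circ=\theta_0$.

Now suppose that $\cJ(\theta)\le\cJ(\theta^\circ)$. Then $P(\theta)\le T$ and $\theta\notin\mathcal A$, so $\nm{f-\Phi_\theta}_{L^\infty}>c_0\eta^4$. The function $f-\Phi_\theta$ is $2T$-Lipschitz. Its modulus is therefore at least $c_0\eta^4/2$ on the intersection of $\cU$ with a ball of radius $c_0\eta^4/(4T)$ centred in $\cU$. Thus
\[
\nm{f-\Phi_\theta}_{L^2}\ge c\,\eta^4(\eta^4/T)^{d/2}\ge\exp\left(-C\log^2(m/\varepsilon)\right),
\]
because $\log(1/\eta)=O(\log^2(1/\kappa))$. The statement about minimizers follows from \eqref{eq:cheap}.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:upper} and \ref{prop:quad}}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
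Extend $f|_{\cU}$ to a smooth periodic function, and expand it in a Fourier series with rapidly decaying coefficients. By Taylor's formula with integral remainder, a mode $\cos(\ip{\bm\omega}{\bx}+\varphi)$ is, on $\cU$, an integral of the functions $\pm\sigma(\ip{\bv}{\bx}+b)$, with $\nm\bv\le1$ and $|b|\le\sqrt d$, against a measure of mass at most $C(1+\nm{\bm\omega}^2)$. Hence $(f(\bx_j))_{j=1}^m$ lies in $C$ times the convex hull of the compact set of sample vectors of these functions. By Carath\'eodory's theorem, $m+1$ of them suffice.

Split each convex coefficient into two square roots, placed on the incoming and outgoing parameters of its neuron. Use a single neuron with bias $\nm f_{L^\infty}$ in the second layer, and subtract this constant at the output. Then Lemma \ref{lem:pad} applies with $R=C$. By \eqref{eq:cheap}, $\Phi_{\hat\theta}$ is $C$-Lipschitz. Comparing the objective values of $\hat\theta$ and $\theta_0$ gives
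\[
|\Phi_{\hat\theta}(\bx_j)-f(\bx_j)|\le\sqrt{m\lambda\cJ(\theta_0)}\le C/m .
\]
Finally, a union bound over the cells of a grid shows that, with probability at least $1-\varepsilon$, every point of $\cU$ lies within $C(\log(m/\varepsilon)/m)^{1/d}$ of a sample point.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
Let $t=(x_1+\cdots+x_d)/d$ and $a=(2/\mathrm e)(\varepsilon/m)^{1/d}$. Then $\varrho(\{t>1-a\})\le(da/2)^d/d!\le\varepsilon/m$. So, with probability at least $1-\varepsilon$, the ordered sample values of $t$ satisfy $t_1<\cdots<t_m\le1-a$.

The function $(1+t)^2$ is convex and increasing on $[-1,1]$. Its piecewise linear interpolant therefore has the form
\[
(1+t_1)^2+\sum_{j<m}c_j\sigma(t-t_j),\qquad\text{with coefficients }c_j\ge0,\quad\sum_jc_j\le4-2a .
\]
Realize it with first-layer rows $\sqrt{c_j}\,(1,\ldots,1)/d$, a single second-layer row $(\sqrt{c_j})_j$, and scalar weights equal to $1$ thereafter. This interpolant has $P\le(4-2a)/\sqrt d$. Rescale its layers to have equal Frobenius norms, adjusting the biases so that the function is unchanged. Since $\beta=0$, equality then holds in \eqref{eq:amgm}. By \eqref{eq:cheap} and \eqref{eq:amgm}, $P(\hat\theta)\le(4-2a)/\sqrt d$.

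The points $(1-a,\ldots,1-a)$ and $(1,\ldots,1)$ are at distance $a\sqrt d$. Between them, $\Phi_{\hat\theta}$ increases by at most $4a-2a^2$, whereas $f$ increases by $4a-a^2$. By continuity, $\nm{f-\Phi_{\hat\theta}}_{L^\infty}\ge a^2/2\ge\frac14(\varepsilon/m)^{2/d}$.
\end{proof}

\end{document}
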